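# Lower Bounds for Durable LL/SC and CAS with Dynamic Leaving

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayanti, Jayanti, and Jayanti gave durable, detectable CAS and LLSC objects that any process can join, with every method running in constant time. They asked whether processes can also *leave* and have their memory reclaimed. We show that leaving is incompatible with constant time, for deterministic implementations that never access freed memory.

Let $N$ be the number of possible process names, and let words have $O(\log N)$ bits. Our only requirement on space is that an object occupy $O(1)$ words whenever every process has left. If the primitives are read, write, and CAS, then for every sufficiently large $n\le N^{1/6}$, at most $n$ processes making $O(1)$ calls each can be forced to take $\Omega(n^2)$ steps. This is tight: we give an implementation in which, in such executions, joining and leaving take $O(n)$ steps and all other methods take $O(1)$. If *arbitrary* single-word primitives are allowed, some call still takes $\Omega(\log N)$ steps. Neither lower bound counts the steps spent leaving.

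## 1 Introduction

Non-volatile memory (NVM) survives the crash of a process, but the process's registers do not. A process that crashes at a hardware CAS instruction therefore does not know, on restarting, whether the instruction succeeded. Durable objects that are *detectable* [2, 13, 15] supply the missing answer through two methods, Recover and Detect. Efficient implementations rely on helping: before a process overwrites the evidence of another's success, it copies that evidence to a place where the other will find it.

**Dynamic joining and dynamic leaving.** In the algorithms of Jayanti, Jayanti, and Jayanti [16], this place is a *handle*, a small record that a process allocates when it joins. They obtain writable CAS and LLSC objects in which every method, including joining, takes $O(1)$ steps. For $m$ CAS objects and $n$ processes, the space is $O(m+n)$.

Here $n$ counts every process that has ever joined. Handles are never freed, because a slow helper may still be about to access one. The first open problem of [16] asks for *dynamic leaving*, so that a process that is finished with the objects stops occupying memory. We determine what this costs in time.

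**Previous work and the state-of-the-art.** The earlier detectable CAS algorithms [2, 4, 5] serve a fixed set of processes. Ben-Baruch, Hendler, and Rusanovsky [4] proved that detectable CAS needs $\Omega(N)$ shared bits for $N$ processes. That bound concerns processes that may still have to recover, and it is compatible with constant time.

Without crash recovery, Bédin et al. [3] showed that wait-free implementations of *visible* objects from CAS cannot have space bounded by the number of active processes, if infinitely many processes may arrive. CAS and LLSC are not visible objects [1]. Their result is also specific to CAS. Using fetch-and-add and a generalized CAS, Hadzilacos, Thiessen, and Toueg [14] implement every object wait-free, under bounded concurrency, in space linear in the point contention. We know of no earlier super-constant step lower bound for detectable CAS or LLSC with memory reclamation.

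**Our contributions.** An implementation has *residue* $r$ if at most $r$ words are allocated whenever no process is present. Any implementation whose space depends only on the numbers of objects and present processes has residue $O(1)$ for one object.

Our lower bounds apply to deterministic implementations of non-writable CAS or LLSC that tolerate independent crashes and never access freed memory. For residue $O(1)$ and words of $\Theta(\log N)$ bits, our results are as follows.

1. **A linear bound for CAS.** With read, write, and CAS, for every sufficiently large $n\le N^{1/6}$, at most $n$ processes that arrive when no one is present can be forced to take $\Omega(n^2)$ steps in $O(n)$ calls (Theorem 4.2). So even the amortized cost of a call is $\Omega(n)$.

2. **A logarithmic bound for all primitives.** With arbitrary atomic operations on single words, some call takes $\Omega(\log N)$ steps (Theorem 5.3). The same theorem shows that constant time needs a residue of $N^{\Omega(1)}$ bits.

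3. **A matching algorithm for the first bound.** The algorithms of [16] can be given residue $O(m)$ while their operations, recovery, and detection stay at $O(1)$ steps. Joining and leaving take $O(n)$ steps when $n$ processes each join once and crash $O(1)$ times (Theorem 6.1).

The cost comes from combining detection with leaving. Without detection, one hardware word is a CAS object. Without leaving, [16] achieves constant time.

**Our approach.** If the other processes cannot tell that $q$ has arrived, then $q$ must stay out of their memory, since they might all leave and free it. We call such a process *deniable*. It is confined to its own memory and to a small *core* that is never freed.

We let a long sequence of CAS operations succeed while keeping most contenders deniable. The core is too small to remember who won. This yields many crashed processes that lost, but each of which won in another execution with the same core contents. None of them can finish recovering until one of them looks beyond the core and its own memory. We then schedule them so that they keep one another deniable for a long time.

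### 1.1 Other Related Work

Several of our tools have earlier sources. Hiding overwritten writes goes back to Burns and Lynch [6], and Fich, Hendler, and Shavit [11] hide failed conditional operations. The choice of a decisive node in Lemma 3.6 is a valency argument in the style of [12]. Comparing a crash just before a decisive step with a crash just after it is the basis of [4].

Crashes were used to hide steps in lower bounds for recoverable mutual exclusion by Chan and Woelfel [8] and, for arbitrary operations on bounded words, by Chan, Giakkoupis, and Woelfel [7]. The alibis of Section 5 use their idea. We prove the version that we need.

Hazard pointers [17] are a standard way to reclaim memory safely, and Doherty et al. [9] gave a lock-free, space-adaptive LLSC without crash recovery. Sheffi and Petrank [10] prove a different impossibility result, about general-purpose reclamation schemes.

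## 2 Model

We add memory management to the crash-restart model of [16]. Logarithms are base 2.

**Processes and memory.** There are $N$ deterministic asynchronous processes, named $1,\dots,N$. NVM consists of $w$-bit words, where $w\ge\log N$. A double-width variable counts as one word. Words are grouped into *blocks*, some of which are allocated initially. A process may allocate a block of any size and may free any block. It is an *error* to access or free unallocated memory.

Each process has volatile registers and a private persistent *anchor*, where it can keep a pointer to its handle, for example. The lower bounds allow anchors of any size and do not charge for them.

A step is an invocation, a response, an access to the anchor, an allocation, a free, or an atomic operation on one word. The response of an operation on a word goes to a register. An allocation may initialize its block. An allocation or a free may also update the caller's anchor atomically, so that a crash need not leak memory.

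An implementation must work with any allocator. We assume that addresses do not run out. Our lower bounds use an allocator that serves each process from its own address range, deterministically and based only on what is allocated in that range.

**Methods and crashes.** A process is *present* from its invocation of Join until its Leave returns. In between, it may invoke operations and Detect. A crash resets its registers. On restarting, it calls Recover if an operation was interrupted, and otherwise repeats any interrupted call.

We allow a process to remember its *history* of invocations, responses, and crashes. Its *local state* consists of its registers, anchor, and history, together with the allocated blocks in its range and their contents.

**Requirements.** We consider one CAS or LLSC object, whose values include $0,\dots,N$ and whose initial value is $0$. Our proofs also apply to the external context LLSC of [16]. An *update* is an SC, or a CAS with two different arguments. We require the following.

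- *Safety.* The object is durably linearizable, and no error occurs.
- *Detectability.* Suppose a process calls Detect, crashes during an update, completes Recover, and calls Detect again. Then the two responses of Detect determine whether the update succeeded. This follows from the definition in [16].
- *Progress.* Every call other than Leave returns if its caller runs alone without crashing. From any reachable configuration, the present processes can be scheduled so that they all leave, with no further arrivals, crashes, or invocations of operations.
- *Residue $r$.* Whenever no process is present, at most $r\ge1$ words are allocated.

An execution is *short* if no process becomes present twice, invokes more than three operations, or crashes more than twice. The lower bounds need the requirements only in short executions. They therefore also cover algorithms whose sequence numbers would eventually overflow.

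Throughout, we write
$$R=rw,\qquad \kappa=R/\log N .$$
Thus $\kappa\ge r$, and $\kappa=O(1)$ in the setting of the introduction.

## 3 Deniable Processes and Phase Trees

This section develops the argument common to both lower bounds.

### 3.1 Intuitive description

There are two complications in the approach of Section 1. First, an implementation may decide at run time that a block will never be freed, after which anyone can access it safely. It can do so at most $r$ times, so we start from a point where it has no such decisions left.

Second, we cannot simply choose which update succeeds, because processes may announce updates and help each other. Instead, we describe all of the adversary's choices by a tree. We show that at some node, every choice can lead to a different winner.

### 3.2 Definitions and lemmas

The proofs for this section are in Appendix A.1. Set aside one process $z$. From the others, form $r+1$ disjoint *batches* of $\lfloor (N-1)/(r+1)\rfloor$ processes each.

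**Lemma 3.1.** *There are a short execution $E_0$ that ends with no process present, a batch $\mathcal B$, and a set $Z$ of blocks allocated at the end of $E_0$, with the following properties. Neither $z$ nor any member of $\mathcal B$ takes a step in $E_0$. For every short extension $E$ of $E_0$ by members of $\mathcal B$:*

1. *No block of $Z$ is freed.*
2. *If $q\in\mathcal B$ takes no step in $E$, and $b\notin Z$ is allocated at the end of $E$, then some short extension of $E$ without $q$ frees $b$.*

We call $Z$ the *core*. It has at most $r$ words, and so at most $2^R$ possible contents. A *core step* is an operation on a core word. A *local step* involves only the caller's local state.

**Definition 3.2.** An execution is *tame* if it is a short extension of $E_0$ by core steps, local steps, and crashes of members of $\mathcal B$. A process $q\in\mathcal B$ is *deniable* in a tame execution $E$ if some tame execution $E'$, in which $q$ takes no step, ends with the same core contents and the same local state of every other process. We call $E'$ a *witness* for $q$.

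In particular, a process that has not started is deniable.

**Lemma 3.3.** *Let $q$ be deniable in $E$.*

1. *It remains deniable in every tame extension of $E$ in which no step of $q$ changes the core.*
2. *If $q$ is executing a call, its next step is a core step or a local step.*

We extend $E_0$ in *phases*. Phase $j$ uses a fresh set $P_j\subseteq\mathcal B$. There are enough processes for $K$ phases of $M$ processes each if
$$(r+1)KM<N. \tag{1}$$

Let $x_0=0$. Each $p\in P_j$ runs the *script*
$$\text{Join};\quad \text{Detect};\quad \text{CAS}(x_{j-1},p);\quad \text{Read}.$$
For LLSC, the script is Join; LL; Detect; SC$(p)$; LL, where the SC is skipped unless the first LL returns $x_{j-1}$. The phase can end once some process finishes its script, and $x_j$ is the value returned by that process's last call. Crashed processes do not restart during the phases. After the last phase, some of them will run the *recovery script* Recover; Detect.

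**Lemma 3.4.** *The value $x_j$ is the name of a process in $P_j$, called the winner. In every linearization, including after later phases and recoveries, the winner's update is the only successful update of $P_j$. If the execution up to the end of phase $j$ is tame, the winner is not deniable in it.*

**Definition 3.5.** A *phase tree* for phase $j$ is a finite rooted tree of tame executions. Each node extends the given first $j-1$ phases by part of phase $j$, each child extends its parent, and phase $j$ ends at the leaves. Each edge $e$ carries a set $X_e\subseteq P_j$ of processes that it *exposes*. For an internal node $u$, let $X_u$ be the union of $X_e$ over the edges leaving $u$.

For $0<\varphi<1$ and an integer $g\ge1$, the tree is a *$(\varphi,g)$-tree* if the following hold.

- **(T1)** At each leaf, every member of $P_j$ not exposed on the path to that leaf is deniable.
- **(T2)** The sets on the edges leaving a node $u$ are disjoint. Each member of $X_u$ has crashed once at every leaf below $u$, and has the same local state at all these leaves.
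- **(T3)** If $u$ has $d$ children, each root-to-leaf path through $u$ exposes at most $\varphi d-g$ members of $X_u$.

**Lemma 3.6.** *Let $\varphi^K\le2^{-R}$. Suppose each of the phases $1,\dots,K$ has a $(\varphi,g)$-tree, whichever leaves were reached in the earlier phases. Then there are an execution $W$ that follows these trees through all $K$ phases, and a set $F$ of $g$ processes, such that:*

1. *Each member of $F$ is never exposed in $W$, is deniable in $W$, and has crashed once, during its update.*
2. *In no tame extension of $W$ by members of $F$ running the recovery script does any of them finish that script.*

Each lower bound now needs only a way to schedule scripts while keeping processes deniable. We use that schedule first to build the trees, and then to run $F$.

## 4 A Linear Lower Bound for Read, Write, and CAS

### 4.1 Description of the adversary

Given a parameter $s$ and a set of deniable processes with scripts, the adversary proceeds in rounds. Initially all these processes are *live*. A round has three steps.

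1. Run each live process alone until it finishes its script or is about to change the core. If one finishes, stop.
2. Classify the live processes by the word they are about to change, and by whether they use write or CAS. Let $Q$ be a largest class, and fix $S\subseteq Q$ with $|S|=s$.
3. Choose $p\in S$ and expose it. If $Q$ is a class of writes, the members of $Q\setminus S$ write, and then $p$ writes. Otherwise $p$ performs its CAS, and then the members of $Q\setminus S$ perform theirs, which fail. All members of $S$ now crash and cease to be live.

The steps of $Q\setminus S$ in Step 3 are *wasted*. The choices of $p$ form a tree in which each internal node has $s$ children.

### 4.2 The lower bound

The construction uses many processes, but almost all of them can be removed afterwards.

**Lemma 4.1.** *Consider an extension of $E_0$ by runs of this adversary, each of which starts with processes that have never been exposed. This execution is tame. Deleting any set of never-exposed members of $\mathcal B$ from it gives a tame execution with the same final core contents, in which the remaining processes receive the same responses.*

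**Theorem 4.2.** *Consider an implementation from read, write, and CAS that meets the requirements of Section 2, and let $16\kappa\le n\le N^{1/6}$. There is a short execution that reaches a configuration with no process present, after which:*

1. *At most $n$ processes take steps. Each makes at most seven calls, none of them to Leave.*
2. *These processes perform at least $n^2/(768\,r\kappa)$ writes and CAS instructions.*

The proofs are in Appendix A.2.

## 5 A Logarithmic Lower Bound for Arbitrary Primitives

### 5.1 Description of the adversary

An instruction such as fetch-and-add cannot be made to fail. Its effect can still be attributed to other processes, if those processes crash and forget whether they took their own steps.

Define
$$k=\lceil2\kappa\rceil,\qquad \Lambda=192k^3,\qquad M_i=R\,\lceil\sqrt N\,\rceil\,\Lambda^i .$$
Consider a set of processes, each about to take a core step. For core contents $\rho$ and a subset $A$, let $A(\rho)$ be the contents after the members of $A$ take their steps in order of name.

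An *alibi at $\rho$* is a triple $(q,A,B)$ with
$$|A|=|B|=k,\qquad q\in A\setminus B,\qquad A(\rho)=B(\rho).$$
Its *members* are the processes in $A\cup B$. It *respects* a set $H$ if $q$ is its only member in $H$.

Property (T2) requires us to decide who may keep running before we choose among alibis. The next lemma allows this.

**Lemma 5.1.** *Suppose $M\ge M_1$ processes are each about to take a core step. There is a subset $H$ of them such that, for every $\rho$, there is a family $\mathcal A_\rho$ of at least $4kM/\Lambda$ alibis at $\rho$ that respect $H$ and have pairwise disjoint members.*

A round starts with $M=M_i$ live, deniable processes, where $i\ge1$.

1. Run each live process until it finishes its script or is about to take a core step. If one finishes, stop.
2. Fix $H$ and the families of Lemma 5.1, and repeat the following $M/\Lambda$ times. Let $\rho$ be the current core contents. Choose $(q,A,B)\in\mathcal A_\rho$ that shares no member with an alibi already chosen in this round. The members of $A$ take their steps in order of name, and then all members of the alibi except $q$ crash. This choice exposes $A\setminus\{q\}$, and $q$ *survives*.
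3. Crash the live processes that belong to no chosen alibi. The $M_{i-1}$ survivors are the live processes of the next round.

The choices in Step 2 form a tree.

### 5.2 The lower bound

**Lemma 5.2.** *Suppose no script takes more than $t$ core steps.*

1. *Started with $M_i$ deniable processes, where $i\ge t$, the adversary produces a tame execution in which some process finishes its script.*
2. *Started with $M_{2t}$ fresh processes in a phase, its choices form a $(1/2,M_t)$-tree.*

**Theorem 5.3.** *Consider an implementation from arbitrary single-word primitives that meets the requirements of Section 2. Suppose every call other than Leave takes at most $\tau$ steps in short executions. Then*
$$\tau=\Omega\!\left(\frac{\log N}{\log 2\kappa}\right)\qquad\text{and}\qquad rw\ \ge\ \frac{1}{18}\,N^{1/(60\tau+6)} .$$

The proofs are in Appendix A.3.

## 6 DuraLeave: Joining and Leaving in Linear Time

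We now show that Theorem 4.2 is tight for constant residue, and that Join and Leave can bear the whole cost. Our algorithm wraps DuraCAS or DurECW, the writable CAS and writable external context LLSC of [16]. Each word holds a constant number of pointers, values, and counters. As in [16], counters are assumed not to overflow.

### 6.1 Intuitive description of Algorithm DuraLeave

Processes register in a linked list of weighted records, called the *log*. A process's *balance* is the total weight of its records in the log. A shared word $G$ holds the head of the log, its total weight, and an era number.

To join, a process pushes a record of weight 1, as in Treiber's stack [18]. This requires no access to anyone else's record. After a crash, the process simply pushes another.

To leave, it pushes one more record, which makes the log safe to traverse. It computes its balance and cancels it with a record of negative weight. If its balance is the entire weight, it instead *closes* the log: it detaches the log and frees it, along with the handles stored in it.

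**Algorithm 1: DuraLeave, for process $p$.** An assignment in angle brackets is atomic with the preceding allocation or free.

```
shared   G = (top, count, era), initially (null, 0, 0)
record   { next, owner, weight }
block    { record in, out;  block* older;  a handle }
anchor   Mine = null;  Trash = (ptr, era) = (null, 0);  Handle

procedure Enter()
 1   b ← new block with a fresh handle, older = Mine,
         in.owner = out.owner = p, in.weight = 1    ⟨Mine ← b⟩
 2   repeat  x ← G;  b.in.next ← x.top
 3   until CAS(G, x, (b.in, x.count + 1, x.era))
 4   return b

procedure Join()
 5   b ← Enter();  Handle ← address of b's handle

procedure Leave()
 6   Sweep()
 7   b ← Enter()
 8   L ← p's records in the list starting at b.in;  k ← their total weight
 9   while Mine ≠ null
10       c ← Mine;  o ← c.older
11       if c.in ∈ L then Mine ← o else free(c) ⟨Mine ← o⟩
12   repeat  x ← G
13       if x.count = k then
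14           Trash ← (x.top, x.era)
             ok ← CAS(G, x, (null, 0, x.era + 1));  Sweep()
15       else b.out.next ← x.top;  b.out.weight ← −k
             ok ← CAS(G, x, (b.out, x.count − k, x.era))
16   until ok

procedure Sweep()
17   if Trash.era = G.era then Trash.ptr ← null
18   while Trash.ptr ≠ null
19       e ← Trash.ptr;  o ← e.next
20       if e.weight < 0 then Trash.ptr ← o
         else free(e's block) ⟨Trash.ptr ← o⟩
```

An object may still point to a handle from a closed log, so we make one change to [16]. Its algorithms access other processes' handles only in the procedure Forward of DurEC (Algorithm 1 there). Forward begins by reading a pair $x=(\mathit{hndl},\mathit{seq})$ from a word $X$. Immediately after this read, we insert:

> **if** $Y.\mathit{seq}\ge x.\mathit{seq}$ **then return**.

**Theorem 6.1.** *With Algorithm 1 and this change, DuraCAS and DurECW have the following properties.*

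1. *They are durably linearizable and detectable, and never access freed memory.*
2. *Operations, Recover, and Detect take $O(1)$ steps.*
3. *A call to Join or Leave takes $O(a)$ steps. Here $a$ counts the calls to Join and Leave invoked from the last earlier moment with no process present until the end of the call.*
4. *Whenever no process is present, $m$ objects occupy $O(m)$ words.*

The proof is in Appendix A.4. The theorem extends to a single standard LLSC object by keeping each process's context in its anchor, following DuraLL [16].

In a short execution all counters are $O(N)$, so $w=O(\log N)$ suffices for values of $O(\log N)$ bits. If $n$ processes take steps after a moment with no process present, then $a=O(n)$, and every call takes $O(n)$ steps. This matches Theorem 4.2.

## 7 Discussion and Remarks

With $O(\log N)$-bit words, the constant time bounds of [16] cannot be kept once memory is reclaimed down to $O(1)$ words per object. With read, write, and CAS, the cost is $\Theta(n)$ steps per call in the range of Theorem 4.2.

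Some restriction on word size is necessary, since one word of $\Theta(N)$ bits supports constant-time detectable CAS [4]. It also matters that instructions return their responses to volatile registers. A CAS that atomically saved its response in the anchor would be detectable without helping.

We leave two questions open. The first is the true cost with fetch-and-add or other strong primitives, which in short executions lies between logarithmic and linear in the number of processes. The second is whether constant time is possible if freed memory may be read, with arbitrary results, but not modified. Lemma 3.3 does not hold in that model.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Number the batches $\mathcal B_0,\dots,\mathcal B_r$. We construct short executions $E^{(i)}$ and sets $Z_i$ of $i$ blocks with this invariant:

- Only members of $\mathcal B_0\cup\dots\cup\mathcal B_{i-1}$ take steps in $E^{(i)}$.
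- At its end, no process is present and the blocks of $Z_i$ are allocated.
- No short extension of $E^{(i)}$ by processes outside those batches frees a block of $Z_i$.

Start with the empty execution and $Z_0=\emptyset$. The invariant gives Part 1 for $(E^{(i)},\mathcal B_i,Z_i)$. If Part 2 also holds, we are done.

Otherwise, let $E$, $q$, and $b$ violate Part 2. Extend $E$ to $E^{(i+1)}$ by letting all present processes leave, and set $Z_{i+1}=Z_i\cup\{b\}$. The leaving processes belong to $\mathcal B_i\setminus\{q\}$. So neither this extension, nor a further short extension by processes outside $\mathcal B_0\cup\dots\cup\mathcal B_i$, involves $q$ or an earlier batch. Hence neither frees a block of $Z_{i+1}$, and the invariant holds.

The residue bound gives $i+1\le r$. The construction therefore stops at some $i\le r$. ∎

We will twice use the following *replay* property. Let $E'$ be a witness for $q$ in $E$. The final configurations of $E$ and $E'$ differ only in the local state of $q$. A short extension of $E'$ without $q$ commits no error, so it never touches $q$'s address range, which is unallocated there. The same steps can therefore be appended to $E$, with the same responses. The result is short, because the other processes have the same histories in $E$ and $E'$.

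**Proof of Lemma 3.3.** For Part 1, append to the witness every step and crash of the other processes. Each depends only on the core and its own process's local state, and these remain equal in the two executions.

For Part 2, suppose $q$ is about to access or free an address outside both the core and its own range. Since no error occurs, this address lies in an allocated block $b\notin Z$. The block is also allocated at the end of a witness $E'$. By Lemma 3.1, some short extension of $E'$ without $q$ ends with a step that frees $b$. Replay it after $E$, and then let $q$ take its step. That step is an error, a contradiction. Finally, $q$ cannot be about to free a core block, by Part 1 of Lemma 3.1. ∎

**Proof of Lemma 3.4.** Use induction on $j$, and fix a linearization. The new values of all updates are distinct and nonzero, so the object never returns to an earlier value. An update of phase $j$ can succeed only when the value is $x_{j-1}$. Hence at most one succeeds. Since $x_0,\dots,x_{j-1}$ are distinct, no update of an earlier phase can change the value $x_{j-1}$.

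Phase $j$ starts after a read has returned $x_{j-1}$, or with the initial value if $j=1$. Consider a process that finishes the phase. Either its update succeeds, or its update fails or is skipped because the value has already changed. So some update of $P_j$ succeeds before that process's last call takes effect. No update invoked so far expects a name in $P_j$, so the last call returns the name of the successful process. This response identifies the successful update in every linearization of every later execution we consider.

Suppose the winner is deniable at the end of the phase, with witness $E'$. After $E'$, let $z$ run alone, join, and read the object. No update in $E'$ has new value $x_j$, so $z$ reads a different value. Replay these steps after the actual execution. There, $z$'s read follows a read of $x_j$, and no invoked update can change that value. This violates linearizability. ∎

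**Proof of Lemma 3.6.**

*A decisive node.* Every $(\varphi,g)$-tree has an internal node $u$ such that, for each edge $e$ leaving $u$, some leaf below $e$ has its winner in $X_e$. Otherwise, descend from the root, always taking an edge with no such leaf. The winner at the leaf we reach is not exposed on the path. By (T1) it is deniable, contradicting Lemma 3.4.

In each tree, fix such a node. For each edge $e$ leaving it, fix a leaf $L_e$ below $e$ with winner $p_e\in X_e$. These winners are distinct by (T2).

*Many winners with the same final core.* Run the $K$ phases at random. In each, choose an edge $e$ leaving the fixed node uniformly, and follow the tree to $L_e$. Some final core contents $\rho$ have probability at least $2^{-R}$.

Call a sequence of choices *viable* if it can be completed so as to end with $\rho$. If, after every sequence of fewer than $K$ choices, less than a fraction $\varphi$ of the next choices were viable, then $\rho$ would have probability less than $\varphi^K\le2^{-R}$. So there are a phase $j$, and choices for the earlier phases, after which at least $\varphi d$ of the $d$ edges leaving the fixed node $u$ are viable.

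For each of these edges $e$, fix a complete execution $W_{p_e}$ that passes through $L_e$ and ends with $\rho$. Let $W$ be any one of them. By (T3), at least $g$ of the corresponding winners $p_e$ are not exposed in $W$. Let $F$ consist of $g$ of these.

*Part 1.* The members of $F$ are deniable at the end of phase $j$ of $W$, by (T1). They remain so by Lemma 3.3. By Lemma 3.4, none of them is the winner in $W$. Thus the update of each $p\in F$ succeeds in $W_p$ and does not succeed in $W$.

By (T2), all members of $F$ have crashed once and have the same local states in $W$ and $W_p$. The later phases are tame, so they do not alter these states. In particular, $p$ has the same history in both executions. It has invoked its update, because the update succeeds in $W_p$. The update has not returned, because no response is correct in both executions. So $p$ crashed during its update.

*Part 2.* Suppose $p\in F$ finishes the recovery script in a tame extension $W\sigma$ by members of $F$. The steps of $\sigma$ depend only on the core and the local states of $F$, and these agree at the ends of $W$ and $W_p$. So $W_p\sigma$ is a short execution in which $p$'s two calls to Detect return what they return in $W\sigma$. But its update succeeds in just one of these executions. This violates detectability. ∎

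### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Use induction on the rounds. At the start of a round, deleting a single live process gives a witness for it. By Lemma 3.3, it stays deniable throughout Step 1 and takes only core and local steps. Step 1 terminates by the progress requirement, and it does not change the core. Deletions therefore do not affect the responses in it.

If no process finishes, every live process is then about to change the current core contents. In a class of writes, $p$ overwrites all the wasted writes before anyone reads the word. In a class of CAS instructions, all members expect the word's current value and $p$ changes that value, so all the wasted instructions fail. In both cases, deleting processes other than $p$ changes neither the remaining responses nor the resulting core contents. ∎

**Proof of Theorem 4.2.** Set
$$g=\lfloor N^{1/6}\rfloor,\qquad \varphi=\frac1{g+1},\qquad K=\lceil6\kappa\rceil,\qquad T=\Big\lfloor\frac n{16\kappa}\Big\rfloor .$$
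Then $g\ge n\ge16\kappa\ge16r$ and $\varphi^K\le N^{-\kappa}=2^{-R}$.

Consider a run of the adversary with parameter $s$ on $M=gs$ processes. Since $g\ge2T$, at least $M/2$ processes are live in each of the first $T$ rounds. There are at most $2r$ classes, so $|Q|\ge M/(4r)\ge2s$. These rounds are thus well defined, and each completed round has at least $M/(8r)$ wasted steps.

In each phase, use $s=(g+1)^2$ and $M=gs$. Condition (1) holds because
$$(r+1)KM\le g^2\cdot g(g+1)^2\le4g^5<N .$$

We claim that some run completes $T$ rounds. If this happens on some path in one of the $K$ phases, take the earliest such phase and stop after its $T$-th round.

Otherwise, every path in every phase ends with a finished script. The resulting trees are $(\varphi,g)$-trees:

- Lemma 4.1 gives (T1).
- At a node $u$ we have $X_u=S$. Each member of $S$ takes at most one more step, a core step, and then crashes. Its local state is the same whether or not it took that step. The edges expose distinct single processes, so (T2) holds.
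- A path through $u$ exposes one member of $S$, and $\varphi s-g=1$. This gives (T3).

Take $W$ and $F$ from Lemma 3.6. After $W$, run the adversary on $F$ with the recovery script and $s=1$. The execution is tame by Lemma 4.1, so no process finishes. This run completes $T$ rounds, which proves the claim.

In either case, we have extended $E_0$ by at most $K+1$ runs of at most $T$ rounds each. At most $(K+1)T\le8\kappa T\le n/2$ processes are exposed. In the last run, the $M\ge n$ participants waste at least $TM/(8r)$ steps. So the $\lfloor n/2\rfloor$ participants that waste the most account for at least
$$\Big\lfloor\frac n2\Big\rfloor\frac T{8r}\ \ge\ \frac n3\cdot\frac n{32\kappa}\cdot\frac1{8r}\ =\ \frac{n^2}{768\,r\kappa}$$
steps. Keep these processes and the exposed ones, and delete all other members of $\mathcal B$ using Lemma 4.1. At most $n$ processes remain after $E_0$. Each makes at most five calls in its phase and two in recovery. ∎

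### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** Let $D=2k\lceil\sqrt N\rceil$ and fix $\rho$. Any $D$ processes have
$$\binom Dk\ge(D/k)^k>N^{k/2}\ge2^R$$
subsets of size $k$. Two distinct subsets $A$ and $B$ therefore satisfy $A(\rho)=B(\rho)$, and any $q\in A\setminus B$ completes an alibi.

Fix a maximal family of disjoint alibis at $\rho$. It leaves fewer than $D\le M/2$ processes uncovered. An alibi has at most $2k$ members, so the family has at least $M/(4k)$ alibis.

Put each process in $H$ independently with probability $1/(2k)$. Each alibi of the family respects $H$ with probability at least
$$\frac1{2k}\Big(1-\frac1{2k}\Big)^{2k-1}\ge\frac1{6k},$$
and these events are independent. The expected number that respect $H$ is at least $M/(24k^2)$. By the Chernoff bound, fewer than $M/(48k^2)=4kM/\Lambda$ do so with probability at most
$$\exp\!\big(-M/(192k^2)\big)\le e^{-R}.$$
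A union bound over the at most $2^R$ values of $\rho$ shows that some $H$ works for all of them. ∎

**Proof of Lemma 5.2.** We first show that unexposed participants stay deniable. Lemma 3.3 covers Step 1 and shows that it is tame. It also covers every process that takes no core step in Step 2. It remains to consider the survivor $q$ of an alibi $(q,A,B)$ at $\rho$.

Take a witness for $q$ just before the alibi is used. Extend it by the steps of $B$, in order of name, and then crash $(A\cup B)\setminus\{q\}$. Since $q\notin B$, the process $q$ still takes no step. The core contents are $B(\rho)=A(\rho)$. A core step affects no part of its caller's local state except the registers, which the crash resets. All local states other than $q$'s therefore agree with the actual execution, and we again have a witness.

The earlier alibis of a round have at most $2kM/\Lambda$ members in total, and each member rules out at most one alibi of $\mathcal A_\rho$. So every choice has $d\ge2kM/\Lambda$ options, and the round can be completed.

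A survivor takes one core step in each round. If $t$ rounds are completed, the survivors can take no more core steps, and one of them finishes when Step 1 is next performed. This proves Part 1.

For Part 2, we have just shown (T1). Let $u$ be a node in a round with $M$ live processes. The sets on its outgoing edges are disjoint, because the alibis of $\mathcal A_\rho$ are. The members of $X_u$ lie outside $H$, so they do not survive this round on any path. Each takes at most its pending core step and then crashes, which leaves the same local state on all paths. This gives (T2).

Members of $X_u$ can be exposed only in this round, which exposes $(k-1)M/\Lambda$ processes. The round is one of the first $t$, so $M/\Lambda\ge M_t$. Hence
$$(k-1)\frac M\Lambda\ \le\ \frac d2-\frac M\Lambda\ \le\ \frac d2-M_t ,$$
which is (T3). ∎

**Proof of Theorem 5.3.** No script takes more than $t=5\tau$ core steps. Suppose (1) holds with $K=R$ and $M=M_{2t}$. By Part 2 of Lemma 5.2, Lemma 3.6 applies with $\varphi=1/2$ and $g=M_t$, and gives $W$ and $F$.

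After $W$, run the adversary on $F$ with the recovery script. Each member crashes at most once more, so the execution is short. By Part 1 of Lemma 5.2, it is tame and some member finishes. This contradicts Lemma 3.6.

Condition (1) therefore fails:
$$N\le(r+1)R\cdot R\lceil\sqrt N\rceil\Lambda^{10\tau}\le4R^3\sqrt N\,\Lambda^{10\tau}.$$
Since $k\le3\kappa$, we have $\Lambda\le5184\kappa^3$. Substituting $R=\kappa\log N$ gives
$$(5184\kappa^3)^{10\tau+1}\ge\sqrt N/\log^3N ,$$
which yields the first bound, as $\tau\ge1$. Using $\kappa\le R$ instead gives $(5184R^3)^{10\tau+1}\ge\sqrt N$. This yields the second bound, as $5184<18^3$. ∎

### A.4 Proof of Theorem 6.1

*Balances.* By induction on successful CAS instructions on $G$, all balances are nonnegative, $G.\mathit{count}$ is their sum, and the log is empty exactly when this sum is zero.

Line 3 clearly preserves these properties. A process closes the log only when its balance is the entire count. Hence, after $p$ succeeds at Line 3, its balance stays positive and the log stays open until $p$ itself succeeds at Line 14 or 15. It follows that Line 8 sees all of $p$'s records in the log, and that $k$ is $p$'s balance at each CAS in Lines 14 and 15. Success at Line 15 makes this balance zero and leaves a positive count. Success at Line 14 empties the log and sets the count to zero.

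*Own blocks.* A block stays on the chain Mine from its allocation until Line 11 removes it. The chain is empty whenever $p$ attempts a CAS at Line 14 or 15. So each block on the chain either was never pushed, or is in the current log while $p$'s balance is positive. Line 11 therefore frees exactly the blocks that were never pushed. No other process has access to these.

*Closed logs.* Suppose $p$ executes Line 17 with a non-null Trash pointer. It had a positive balance when it set Trash at Line 14. Since then, it has attempted no CAS on $G$ except possibly the one on that line, because a restarted Leave begins with Sweep. Thus the era has changed exactly if that CAS succeeded. So $p$ sweeps only a log that it closed itself, and after a crash it resumes where it stopped.

If a block's out-record is pushed, it lies above that block's in-record in the same log. The sweep therefore frees each block once, after its last access to that block. All other accesses to blocks in Algorithm 1 are to the caller's unpushed blocks, or to the current log while the caller's balance is positive. They are safe.

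*The change to Forward.* In DurEC, an *install* is a successful CAS that writes a pair $(h,s)$ to $X$, where $h$ is the caller's handle. A *move* is a successful CAS on $Y$. We use the following facts from [16, Lemmas A.1, A.2, A.4, and A.5]:

- Installs and moves alternate. Each install increases $X.\mathit{seq}$, and the next move raises $Y.\mathit{seq}$ to equal it.
- This move occurs before the installing operation, including any recovery, completes.
- The call to Forward that performs the move reads $X$ after the install.

After reading $x=(h,s)$, the original Forward tries by CAS to raise $h.\mathit{DetVal}$ to $s$, if it is smaller. Nothing else changes this field. Forward then attempts a move if $Y.\mathit{seq}<s$.

We claim that $h.\mathit{DetVal}\ge s$ by the time of the move that follows the install of $(h,s)$. Use induction over the installs by $h$. The mover reads some value $\hat s$ from $h.\mathit{DetVal}$ after the install. The claim is clear unless $\hat s<s$ and the mover's CAS on this field fails. In that case another CAS raised the field to some $s'>\hat s$, where $(h,s')$ was installed. Earlier installs by $h$ have numbers at most $\hat s$, by induction, and no later install by $h$ precedes the move. So $s'=s$, which proves the claim.

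When the inserted test returns, either nothing had been installed when $X$ was read, or the move for $x$ has already occurred. The rest of Forward would then change nothing. Durable linearizability and detectability are therefore inherited from [16].

When the test does not return, the move has not yet occurred, so the owner of $h$ has not completed the installing operation. At that moment, $h$ lies in a block of the current log. The caller of Forward has a positive balance throughout its call, so this log stays open and the accesses to $h$ are safe.

The only other use of $X.\mathit{hndl}$ is in the expected value of an installing CAS. Its caller has seen $Y.\mathit{seq}=s$ before reading $X.\mathit{hndl}$, and $X.\mathit{seq}$ increases at every change. So the CAS succeeds exactly when $X.\mathit{seq}$ is still $s$, and reuse of addresses has no effect. This proves Part 1. We added one read to Forward, so Part 2 also holds.

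*Space and time.* When no process is present, all balances are zero, so the log is empty. Every Leave returned with null Mine and Trash pointers, so all unpushed blocks and all closed logs have been freed. Only $G$ and the $O(m)$ words of the objects remain. This proves Part 4.

Each call to Join or Leave allocates at most one block and performs at most two successful CAS instructions on $G$. Every list traversed therefore has length at most $2a$. Each failed CAS in a call can be charged to a distinct successful CAS that occurred after the caller's preceding read of $G$. This proves Part 3. ∎
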